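# EXTREME LINEAR QUANTILE REGRESSION FOR SINGLE INDEX MODELS: FAST RATES WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linear quantile regression at a fixed level estimates the direction of a single index model at the root-$n$ rate, provided that the covariates satisfy the linearity condition. We ask how accurate this misspecified fit becomes when the level is chosen well. For a convex link, and errors that fall within $t$ of their lower endpoint with probability of order at least $t^\gamma$, we show that one $L_1$-penalized linear quantile regression at a level of order $s\log(p\vee n)/n$ has error of order $\{s\log(p\vee n)/n\}^{2/(2\gamma+1)}$, where $s$ is the sparsity. The linearity condition is not needed and the link is never estimated. The exponent is $2/3$ for uniform or exponential errors and $2$ without noise. Smooth monotone links are covered after exponentiating the response. Two lower bounds show that the exponent is sharp. For $\gamma>0$, no estimator improves the power of $n$ under our conditions. For $\gamma<3/2$, no convex loss improves the power of dimension over sample size, even with normal covariates and a loss chosen after seeing the data.

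*Key words and phrases:* Extreme regression quantile, linearity condition, minimax rate, model misspecification, single index models, ultrahigh dimensionality.

## 1. Introduction

Let $Y$ be a response and $\mathbf x\in\mathbb R^p$ a covariate vector, and consider the single index model

$$Y=m(Z)+\varepsilon,\qquad Z=\mathbf x^{\mathrm T}\boldsymbol\beta_0. \tag{1.1}$$

The link $m$ is unknown, and $\boldsymbol\beta_0$ is a unit vector with at most $s$ nonzero entries. A simple way to estimate $\boldsymbol\beta_0$ is to ignore $m$ and fit a linear model. If $Y$ depends on $\mathbf x$ only through $Z$, and $E(\mathbf x\mid Z)$ is linear in $Z$, then the population slope under a convex loss is proportional to $\boldsymbol\beta_0$ (Li and Duan (1989)). Zhu, Huang, and Li (2012) used this fact for quantile regression, and Zhong, Zhu, Li, and Cui (2016) developed a penalized version for ultrahigh dimensions.

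In that theory the quantile level $\tau$ is fixed and plays no special part. Yet in Table 2 of Zhong et al. (2016), the error of the SCAD estimator under normal noise drops from $0.62$ to $0.28$ to $0.11$ as $\tau$ goes from $0.75$ to $0.50$ to $0.25$. The link in that experiment is convex. This raises our question: how accurate can the linear fit become if the level keeps decreasing?

The existing theory of linear fits has two limitations. The first is the linearity condition. Its usual justification (Hall and Li (1993)) concerns typical directions, and need not apply to a sparse one. The condition can be avoided if the covariate density is known (Yang, Balasubramanian, and Liu (2017)), or by estimating the link in a nonconvex program (Radchenko (2015); Kuchibhotla, Patra, and Sen (2023)). The second limitation is that the nonlinearity acts as extra noise. The error bounds remain of order $(s\log p/n)^{1/2}$ even when $\varepsilon=0$ (Thrampoulidis, Abbasi, and Hassibi (2015); Plan and Vershynin (2016); Genzel (2017)). For normal covariates, Pananjady and Foster (2021) reduced this floor with a second stage that estimates an inverse link.

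We show that, for errors bounded below, letting $\tau\to0$ removes the first limitation and can remove the second. A low regression quantile approaches a tangent plane of the surface $m(\mathbf x^{\mathrm T}\boldsymbol\beta_0)$, and every such plane has slope proportional to $\boldsymbol\beta_0$, whatever the design. The plane touches the surface along a whole hyperplane of covariate values, so there is no curse of dimensionality. To our knowledge, this gives the first rate faster than root-$n$ for a misspecified linear fit to a sparse single index model.

Extreme regression quantiles have been studied in correctly specified linear models by Smith (1994), Knight (2001) and Chernozhukov (2005). See Tang, Wang, and Li (2024) and Yi and Neykov (2024) for related high dimensional results. Our exponent $2/(2\gamma+1)$ is the one known for estimating a twice differentiable boundary in one variable (Härdle, Park, and Tsybakov (1995)), where linear programs are applied within a chosen window (Hall, Park, and Stern (1998)). Here the window is a slab of unknown orientation, which the regression quantile finds by itself. Convex hull estimators of a general frontier have rates that deteriorate with dimension (Kneip, Park, and Simar (1998)), although Kneip, Simar, and Wilson (2016) found that they gain from one flat direction.

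Section 2 gives the upper bound and Section 3 the two lower bounds. Section 4 has examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Penalized Linear Quantile Regression at Extreme Levels

### 2.1. The methodology

Write $r_+=\max(r,0)$, $r_-=\max(-r,0)$ and $\rho_\tau(r)=\tau r+r_-$. Given independent copies $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf x,Y)$, let $(\widehat u_\tau,\widehat{\boldsymbol\beta}_\tau)$ be any minimizer of

$$Q(u,\mathbf b)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-u-\mathbf x_i^{\mathrm T}\mathbf b)+\lambda\|\mathbf b\|_1. \tag{2.1}$$

This is the criterion of Zhong et al. (2016) with the LASSO penalty, and minimizing it is a linear program. We measure the error of $\mathbf b$ by $d(\mathbf b,\boldsymbol\beta_0)$, the sine of the angle between the two vectors, with $d(\mathbf 0,\boldsymbol\beta_0)=1$. Since the intercept is not penalized, we may take $E(\mathbf x)=\mathbf 0$. Put $L=\log(p\vee n)$.

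### 2.2. The rate of convergence

Fix $\kappa\in(0,1]$ and let $I=[-\kappa,\kappa]$. We use the following conditions.

**(C1)** For every $j$, $E\exp(\kappa|X_j|)\le2$, and $E\{\exp(\kappa|X_j|)\mid Z=z\}\le2$ for $z\in I$.

**(C2)** The index $Z$ has density at least $\kappa$ on $I$. For every $z\in I$ and every unit vector $\mathbf v\perp\boldsymbol\beta_0$,
$$\Pr(\mathbf v^{\mathrm T}\mathbf x\ge\kappa\mid Z=z)\ge\kappa .$$

**(C3)** The link $m$ is convex on an interval containing the support of $Z$. On $I$, $|m'|\ge\kappa$ and $m'$ is Lipschitz with constant $1/\kappa$.

**(C4)** The error satisfies $\varepsilon\ge0$. For some $\gamma\ge0$, $\Pr(\varepsilon\le t\mid\mathbf x)\ge\kappa t^\gamma$ whenever $0<t\le\kappa$ and $Z\in I$.

Condition (C1) asks for sub-exponential tails. Condition (C2) replaces the linearity condition. It requires the central slices of the design to spread in all directions, and imposes no equation on $E(\mathbf x\mid Z)$. Both conditions hold for normal covariates whose covariance eigenvalues are bounded away from $0$ and $\infty$. In (C4), the lower endpoint of the error has been absorbed into $m$. Uniform and exponential errors have $\gamma=1$, and noiseless data have $\gamma=0$. The error law may otherwise depend on all of $\mathbf x$. Concave links with errors bounded above are handled by changing the sign of $Y$.

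Our main bound does not need (C4).

**Theorem 1.** *Under* (C1)–(C3), *there is a constant $K$, depending only on $\kappa$, with the following property. Suppose that $0<\tau<1$, $0<\delta\le1/K$,*

$$K\sqrt{\tau L/n}\le\lambda\le\frac{\tau}{K\sqrt s}, \tag{2.2}$$

*and*

$$\sqrt\delta\,\Pr(\varepsilon\le\delta\mid\mathbf x)\ge K\tau\quad\text{whenever } Z\in I. \tag{2.3}$$

*Then, with probability at least $1-3/n-E(\varepsilon_-)/(\tau\delta)$, every minimizer of* (2.1) *satisfies $d(\widehat{\boldsymbol\beta}_\tau,\boldsymbol\beta_0)\le K\delta$.*

**Corollary 1.** *Suppose that* (C1)–(C4) *hold and $sL/n\to0$. Take $\tau=CsL/n$ for a constant $C\ge K^4$, and $\lambda=K\sqrt{\tau L/n}$. Then*

$$d(\widehat{\boldsymbol\beta}_\tau,\boldsymbol\beta_0)=O_p\Big\{\Big(\frac{sL}{n}\Big)^{2/(2\gamma+1)}\Big\}. \tag{2.4}$$

The tuning does not involve $\gamma$, and the rate is faster than $(sL/n)^{1/2}$ when $\gamma<3/2$.

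Theorem 1 also yields variable selection. Let $\mathcal A$ be the support of $\boldsymbol\beta_0$. If $\min_{j\in\mathcal A}|\beta_{0j}|>3K\delta$, then on the event of the theorem the $|\mathcal A|$ entries of $\widehat{\boldsymbol\beta}_\tau$ largest in absolute value are exactly the active ones. When $\gamma<3/2$ and $sL$ grows slowly, this allows coefficients far below $n^{-1/2}$, which the signal condition of Zhong et al. (2016) excludes.

A transformation of the response can supply the convexity.

**Corollary 2.** *In place of* (C3), *suppose that $|m'|\ge\kappa$ and $|m''|\le1/\kappa$ on an interval containing the support of $Z$. Fix $A\ge\kappa^{-3}$ and replace $Y_i$ by $\exp(AY_i)$ in* (2.1). *Then Corollary 1 holds, with $K$ depending also on $A$ and $\gamma$.*

Consistency without the linearity condition extends to unbounded errors with a light lower tail, including normal errors.

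**Corollary 3.** *Suppose that* (C1)–(C3) *hold and that $\varepsilon$ is independent of $\mathbf x$, with a fixed distribution function $F>0$. Assume that $F(y-t)/F(y)\to0$ as $y\to-\infty$, for every $t>0$. If $\tau\to0$ and* (2.2) *holds, then $d(\widehat{\boldsymbol\beta}_\tau,\boldsymbol\beta_0)\to0$ in probability.*

## 3. Optimality

### 3.1. Comparison with all estimators

The fit in Corollary 1 draws its accuracy from one thin slab. One might expect to do better by estimating the link and pooling many slabs, since an index can usually be estimated faster than its link. Under our conditions this cannot improve the power of $n$.

Let $\mathcal P(\gamma,\kappa)$ be the set of models (1.1) that satisfy (C1)–(C4) with $p=2$ and $\mathbf x$ uniform on the unit disc. This design is known and satisfies the linearity condition.

**Theorem 2 (Minimax Lower Bound).** *Let $\gamma>0$ and $\kappa\le6^{-\gamma}/4$. Then*

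$$\liminf_{n\to\infty}\ \inf_{\widetilde{\boldsymbol\beta}}\ \sup_{\mathcal P(\gamma,\kappa)}\Pr\big\{d(\widetilde{\boldsymbol\beta},\boldsymbol\beta_0)\ge n^{-2/(2\gamma+1)}(\log n)^{-13}\big\}\ge\frac12,$$

*where the infimum is over all estimators.*

Thus the misspecified linear fit is minimax over $\mathcal P(\gamma,\kappa)$ up to logarithmic factors. The proof uses error laws that depend on $\mathbf x$ beyond $Z$, as (C4) permits.

### 3.2. Comparison with all convex losses

The next result has independent errors and also captures the dimension. Call $\mathbf b$ a *convex linear fit* if, for some $u$, the pair $(u,\mathbf b)$ minimizes $\sum_i\rho(Y_i-u-\mathbf x_i^{\mathrm T}\mathbf b)$ for some convex $\rho:\mathbb R\to\mathbb R$ having at most one minimizer. The loss may depend on the model and on the data. Least squares, Huber regression and all regression quantiles are included.

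**Theorem 3.** *Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $Y=Z+Z^2+\varepsilon$, where $\varepsilon\sim\chi^2_{2\gamma}$ is independent of $\mathbf x$ and $0\le\gamma<3/2$, with $\varepsilon=0$ if $\gamma=0$. Suppose that $p\le n-2$, $p/(\log n)^3\to\infty$, and $0<t_n=o\{(p/n)^{2/(2\gamma+1)}\}$. Then*

$$\Pr\{d(\mathbf b,\boldsymbol\beta_0)>t_n\ \text{for every convex linear fit }\mathbf b\}\to1 .$$

This model satisfies (C1)–(C4). In a sparse version of it, apply Theorem 3 to the $s$ active covariates, with $s/(\log n)^3\to\infty$. An oracle that knows the active set and picks the best convex loss for the observed sample then improves on (2.4) by at most the factor $L^{2/(2\gamma+1)}$.

## 4. Examples

**Example 1.** Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $Y=Z+Z^2$. The population regression quantile has slope $\boldsymbol\beta_0$ and intercept $z_\tau^2$, where $z_\tau=\Phi^{-1}\{(1+\tau)/2\}$. A formal use of the sandwich formula gives each unpenalized coordinate orthogonal to $\boldsymbol\beta_0$ the standard deviation

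$$n^{-1/2}\sqrt{\tau(1-\tau)}\;z_\tau/\phi(z_\tau).$$

The multiplier of $n^{-1/2}$ is $2.42$, $1.06$ and $0.36$ at $\tau=0.75$, $0.50$ and $0.25$. These proportions resemble those quoted in Section 1, although that experiment has heteroscedastic unbounded noise and is not covered by our corollaries. As $\tau\to0$ the multiplier has order $\tau^{3/2}$, which suggests a total error of $(p/n)^2$ at $\tau\asymp p/n$. This calculation is only a guide. Corollary 1 and Theorem 3 establish that rate up to logarithms.

**Example 2.** Let $Z$ and $U$ be independent and uniform on $[-1,1]$. Put $\mathbf x=(Z,\,Z^2-1/3+U)^{\mathrm T}$ and $m(z)=z+z^2$. Conditions (C1)–(C3) hold and the linearity condition fails. Let $\varepsilon$ be independent of $\mathbf x$, with a continuous, strictly increasing distribution function $F$. The population regression quantile satisfies

$$E\big[\mathbf x\,F\{u+\mathbf x^{\mathrm T}\mathbf b-m(Z)\}\big]=\mathbf 0 .$$

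Suppose that $\mathbf b=(c,0)^{\mathrm T}$. Pairing $Z$ with $-Z$ in the first equation forces $c=1$. The second equation then reads $\mathrm{cov}\{Z^2,F(u-Z^2)\}=0$, which is false. Hence every fixed level targets a wrong direction. For normal errors, Corollary 3 shows that a vanishing level repairs this.

The tail condition in that corollary cannot simply be dropped. For Laplace errors, $F(y)=e^y/2$ for $y\le0$. Since $\mathbf x$ is bounded, for all small $\tau$ the population slope is the minimizer of $E\exp\{\mathbf x^{\mathrm T}\mathbf b-m(Z)\}$. It does not depend on $\tau$, so the bias persists.

## 5. Discussions

Under misspecification, the quantile level determines both the rate of the estimator and the design conditions that it needs. The price of an extreme level is robustness. Large upward outliers are allowed by (C4), but our corollaries do not cover a heavy lower tail such as the Cauchy.

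Three questions remain open. The tuning uses an upper bound on $s$ and a lower bound on $\kappa$, and a data-driven choice would be useful. The dependence on $s$ is shown to be optimal only among convex linear fits. Finally, Theorem 2 does not determine the minimax rate when $\gamma=0$, or when the errors are known to be independent of $\mathbf x$. Methods that estimate the link may do better there.

## Appendix: Proof of Theorems

### Appendix A. Proof of Theorem 1 and its corollaries

Here $C$ denotes constants depending only on $\kappa$, and $K$ is taken sufficiently large. Changing the sign of $\boldsymbol\beta_0$ if necessary, assume that $m'\ge\kappa$ on $I$. Let $\operatorname{sgn}(\boldsymbol\beta_0)$ be the sign vector, with zeros outside $\mathcal A$, and let $\bar{\mathbf x}$ be the sample mean. Put

$$h=\sqrt\delta,\qquad \mu=\lambda/\tau,\qquad N=\lceil33n\tau/\kappa^2\rceil,\qquad \mathbf x_*=\bar{\mathbf x}-\mu\operatorname{sgn}(\boldsymbol\beta_0),\qquad z_*=\mathbf x_*^{\mathrm T}\boldsymbol\beta_0 .$$

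By (2.2),

$$n\tau\ge K^4sL,\qquad \mu\ge K\sqrt{L/(n\tau)},\qquad 2\mu\sqrt s\le\kappa/32. \tag{A.1}$$

Define the windows $J_+=[z_*+h/2,z_*+h]$ and $J_-=[z_*-h,z_*-h/2]$, and the set

$$\mathcal V=\{\mathbf v\perp\boldsymbol\beta_0:\ \|\mathbf v\|\le1,\ \|\mathbf v\|_1\le4/\mu\}.$$

The following lemma uses the small-ball method of Mendelson (2015).

**Lemma A.1.** *With probability at least $1-3/n$, both of the following hold.*

(i) *$\|\bar{\mathbf x}\|_\infty\le\mu/2$ and $[z_*-h,z_*+h]\subset I$.*

(ii) *For each window $J_\pm$ and every $\mathbf v\in\mathcal V$, at least $\kappa N/2$ observations satisfy $Z_i\in J_\pm$, $\varepsilon_i\le\delta$ and $\mathbf v^{\mathrm T}\mathbf x_i\ge\kappa\|\mathbf v\|-\kappa/8$.*

**Proof.** By (C1), (A.1) and Bernstein's inequality, $\|\bar{\mathbf x}\|_\infty\le\mu/2$ with probability at least $1-1/n$. In that case $|z_*|\le2\mu\sqrt s\le\kappa/32$. Since $h\le\kappa/2$, (i) follows.

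Let $\pi=K\tau/h$, which is at most $1$ by (2.3). Using independent uniform variables $U_i$, mark observation $i$ if

$$Z_i\in I,\qquad \varepsilon_i\le\delta,\qquad U_i\le\pi/\Pr(\varepsilon_i\le\delta\mid\mathbf x_i).$$

Given $\mathbf x_i$, a mark has probability $\pi\mathbf 1(Z_i\in I)$. Hence, given all indices and marks, the $\mathbf x_i$ are independent, each with its conditional law given $Z_i$. The point $z_*$ is fixed by this conditioning.

There are at most $8/h\le8/(K\tau)\le n$ intervals $[jh/4,(j+1)h/4]$ inside $I$. Each has an expected number of marked indices of at least $\kappa Kn\tau/4$. By Chernoff's bound, with probability at least $1-1/n$ each contains at least $N$ of them. Any window inside $I$ contains one of these intervals.

Condition on indices and marks for which both windows lie in $I$ and contain $N$ marked indices. Relabel the first $N$ in one window as $1,\dots,N$. Let $\varphi(y)=\min\{1,(1+8y/\kappa)_+\}$ and

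$$G(\mathbf v)=N^{-1}\sum_{i\le N}\varphi(\mathbf v^{\mathrm T}\mathbf x_i-\kappa\|\mathbf v\|).$$

By (C2), $EG(\mathbf v)\ge\kappa$. With independent random signs $\sigma_i$, symmetrization, contraction and (C1) give

$$E\sup_{\mathcal V}(EG-G)\le\frac{16}{\kappa}\Big\{\frac4\mu E\Big\|\frac1N\sum_{i\le N}\sigma_i\mathbf x_i\Big\|_\infty+\frac1{\sqrt N}\Big\}\le\frac C\mu\sqrt{\frac LN}\le\frac CK\le\frac\kappa4 .$$

By the bounded differences inequality, $\inf_{\mathcal V}G\ge\kappa/2$ except with probability $\exp(-N\kappa^2/8)\le1/(2n)$. Since $\varphi(y)\le\mathbf 1(y\ge-\kappa/8)$, applying this to both windows proves (ii). $\square$

**Proof of Theorem 1.** Work on the event of Lemma A.1, intersected with $\{n^{-1}\sum_i(\varepsilon_i)_-\le\tau\delta\}$. By Markov's inequality, this event has the required probability.

Let $\ell(z)=m(z_*)+m'(z_*)(z-z_*)$, $\mathbf b_*=m'(z_*)\boldsymbol\beta_0$ and $R_i=Y_i-\ell(Z_i)$. By (C3), $R_i\ge\varepsilon_i$ for all $i$. For the observations in Lemma A.1(ii), $R_i\le\delta+h^2/(2\kappa)\le2\delta/\kappa$. Write the difference between the fitted plane and the tangent plane as

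$$\Delta(\mathbf x)=\widehat u_\tau+\mathbf x^{\mathrm T}\widehat{\boldsymbol\beta}_\tau-\ell(\mathbf x^{\mathrm T}\boldsymbol\beta_0)=a+w\,\frac{\mathbf x^{\mathrm T}\boldsymbol\beta_0-z_*}{h}+\mathbf v^{\mathrm T}\mathbf x,\qquad\mathbf v\perp\boldsymbol\beta_0 .$$

Thus $\widehat{\boldsymbol\beta}_\tau=\{m'(z_*)+w/h\}\boldsymbol\beta_0+\mathbf v$.

The value of $Q$ at the fitted plane is at most its value at the tangent plane. Dividing this inequality by $\tau$ gives

$$B+\mu(\|\widehat{\boldsymbol\beta}_\tau\|_1-\|\mathbf b_*\|_1)\le\Delta(\bar{\mathbf x})+\delta,\qquad\text{where } B=\frac1{n\tau}\sum_{i=1}^n\{\Delta(\mathbf x_i)-R_i\}_+ .$$

Also,

$$\|\widehat{\boldsymbol\beta}_\tau\|_1-\|\mathbf b_*\|_1\ge\operatorname{sgn}(\boldsymbol\beta_0)^{\mathrm T}(\widehat{\boldsymbol\beta}_\tau-\mathbf b_*)+\|\mathbf v_{\mathcal A^c}\|_1 .$$

Therefore

$$B+\mu\|\mathbf v_{\mathcal A^c}\|_1\le\Delta(\mathbf x_*)+\delta=a+\mathbf v^{\mathrm T}\mathbf x_*+\delta .$$

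The choice of $z_*$ has removed $w$ from the right side. Now use $\|\mathbf v_{\mathcal A^c}\|_1\ge\|\mathbf v\|_1-\sqrt s\|\mathbf v\|$ and $|\mathbf v^{\mathrm T}\mathbf x_*|\le\mu\|\mathbf v\|_1/2+\mu\sqrt s\|\mathbf v\|$. With (A.1), these give

$$B+\frac\mu2\|\mathbf v\|_1\le a+\frac\kappa{32}\|\mathbf v\|+\delta. \tag{A.2}$$

Let $M=|a|+|w|+\|\mathbf v\|$, and suppose that $M>32\delta/\kappa^2$. The right side of (A.2) is then at most $a+\kappa M/16\le2M$, and both terms on the left are nonnegative. Consequently

$$a\ge-\kappa M/16,\qquad \mathbf v/M\in\mathcal V,\qquad B\le2M .$$

In particular, $a\ge|a|-\kappa M/8$. Apply Lemma A.1(ii) to $\mathbf v/M$, using $J_+$ if $w\ge0$ and $J_-$ otherwise. At least $\kappa N/2$ observations satisfy

$$\Delta(\mathbf x_i)-R_i\ge|a|+\frac{|w|}2+\kappa\|\mathbf v\|-\frac{\kappa M}4-\frac{2\delta}\kappa\ge\frac{\kappa M}8 .$$

Hence $B\ge\kappa^2NM/(16n\tau)>2M$, a contradiction.

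It follows that $M\le32\delta/\kappa^2$. Then $m'(z_*)+w/h\ge\kappa-32\sqrt\delta/\kappa^2\ge\kappa/2$, and so $d(\widehat{\boldsymbol\beta}_\tau,\boldsymbol\beta_0)\le2\|\mathbf v\|/\kappa\le64\delta/\kappa^3$. $\square$

**Proof of Corollary 1.** The stated tuning satisfies (2.2). Take $\delta=(K\tau/\kappa)^{2/(2\gamma+1)}$, which tends to zero. Condition (C4) gives (2.3) and $E(\varepsilon_-)=0$. $\square$

**Proof of Corollary 2.** Multiplying all responses by a positive constant rescales the minimizers of (2.1), so we may assume that $m(0)=0$. The new link $e^{Am}$ has second derivative $Ae^{Am}\{m''+A(m')^2\}\ge0$. The new error $e^{Am(Z)}(e^{A\varepsilon}-1)$ is nonnegative, and is at most a constant times $\varepsilon$ when $Z\in I$ and $\varepsilon\le1$. Thus (C1)–(C4) hold with the same $\gamma$ and a smaller $\kappa$. $\square$

**Proof of Corollary 3.** Fix $\delta\in(0,1/K]$ and let $y_n=\inf\{y:F(y)\ge K\tau/\sqrt\delta\}$, so that $y_n\to-\infty$. Add $y_n-\delta$ to $m$ and subtract it from $\varepsilon$. The new error $\varepsilon'$ satisfies (2.3). Let $r_n=\sup_{y\le y_n}F(y-\delta/2)/F(y)$, which tends to zero. Since $F(y_n-\delta/2)<K\tau/\sqrt\delta$,

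$$E(\varepsilon'_-)=\int_{-\infty}^{y_n-\delta}F(y)\,dy\le\frac\delta2F(y_n-\delta/2)\sum_{j\ge1}r_n^j=o(\tau).$$

By Theorem 1, the error is at most $K\delta$ with probability tending to one, and $\delta$ is arbitrary. $\square$

### Appendix B. Proof of Theorem 2

We stack several surfaces whose index directions alternate, and hide which surface is lowest. The next lemma combines Chebyshev moment matching, as in Wu and Yang (2019), with a dual form of the alternation argument of Beigel (1994). For $\mathbf w=(w_0,\dots,w_T)$ with $w_0=1$, write $\operatorname{top}(\mathbf w)=\max\{l:w_l>0\}$.

**Lemma B.1.** *Let $k\ge1$, $T=2k$ and $b=1/(4k^2)$. There are probability laws $\Pi_0$ and $\Pi_1$ on vectors $\mathbf w$ with $w_0=1$ and entries in $\{0\}\cup[b,1]$ such that*

(i) *they give the same mean to every polynomial of degree at most $k$;*

(ii) *$\Pi_e\{\operatorname{top}(\mathbf w)\text{ has parity }e\}\ge1-9^{-k}$ for $e=0,1$.*

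**Proof.** Let $t_0<\dots<t_k$ be the extremal points of the Chebyshev polynomial of degree $k$ rescaled to $[b,1]$. Lagrange interpolation gives $P(0)=\sum_ic_iP(t_i)$ for all $P$ of degree at most $k$. The $c_i$ alternate in sign and sum to one. Taking $P$ to be that Chebyshev polynomial gives

$$\sum_i|c_i|=\cosh\big(2k\operatorname{artanh}\sqrt b\big)\le\cosh(\log3)=5/3 .$$

Write $\equiv$ for equality of moments up to degree $k$, and let $\nu_0$ be the point mass at zero. Separating the positive and negative $c_i$ yields probability laws $\nu,\nu'$ on $[b,1]$ and $A\in(0,1/3]$ with $\nu_0+A\nu'\equiv(1+A)\nu$.

Under $M_l$, let $w_1,\dots,w_l$ be independent with law $\nu'$, and let all later entries be zero. Define $N_l$ in the same way, except that $w_l$ has law $\nu$. Both laws have $\operatorname{top}(\mathbf w)=l$, and $M_{l-1}+AM_l\equiv(1+A)N_l$. Multiply by $(-A)^{l-1}$ and sum over $1\le l\le T$. The left side telescopes, and we obtain

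$$M_0+(1+A)\sum_{l\text{ even}}A^{l-1}N_l\ \equiv\ A^TM_T+(1+A)\sum_{l\text{ odd}}A^{l-1}N_l .$$

The two sides have the same total mass, which is at least one. Normalize them to get $\Pi_0$ and $\Pi_1$. The only term of the wrong parity is $A^TM_T$. $\square$

**Proof of Theorem 2.** Let $k=\lceil\log n\rceil$, with $T$ and $b$ as in Lemma B.1. Define $\delta$, $h$, $\pi$ and $\omega$ by

$$h=\sqrt{6\delta},\qquad\pi=(T+1)^2b^{-2}\delta^\gamma,\qquad n\pi h=1,\qquad\omega=\frac{\delta}{6T}.$$

Then $\delta\asymp(nk^6)^{-2/(2\gamma+1)}$. Since $\gamma>0$, we have $1/h=o(n)$, $\pi\to0$ and

$$n^{-2/(2\gamma+1)}(\log n)^{-13}=o(\omega). \tag{B.1}$$

Take unit vectors $\boldsymbol\beta^{(0)}$ and $\boldsymbol\beta^{(1)}$ at angle $\omega$, and put $Z^{(e)}=\mathbf x^{\mathrm T}\boldsymbol\beta^{(e)}$. On the disc, $|Z^{(0)}-Z^{(1)}|\le\omega$.

*Construction.* Let $m_0(z)=3z+z^2$ and $S(t)=3t^2-2t^3$. For $z\in[jh,(j+1)h)$ and $l,l'\in\{0,\dots,T\}$, put

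$$g_{l,l'}(z)=m_0(z)-\frac\delta T\big[\{1-S(z/h-j)\}\,l+S(z/h-j)\,l'\big].$$

Attach a weight vector $\mathbf w_j$ to each knot $jh$ with $|j|\le1/h+1$. For large $n$ there are at most $n$ knots. Given $\mathbf x$, generate $Y$ as follows, using an independent $V$ with $\Pr(V\le t)=t^\gamma$ on $[0,1]$.

1. With probability $\pi$, draw $(l,l')$ uniformly from $\{0,\dots,T\}^2$.
2. If a pair was drawn and $l,l'$ have a common parity $e'$, let $j=\lfloor Z^{(e')}/h\rfloor$ and accept the pair with probability $w_{j,l}w_{j+1,l'}$. We say that knots $j$ and $j+1$ were queried.
3. If a pair was accepted, set $Y=g_{l,l'}(Z^{(e')})+\delta V$. In every other case set $Y=m_0(Z^{(0)})+\delta+V$.

*Membership in the class.* Suppose that all $l_j=\operatorname{top}(\mathbf w_j)$ have parity $e$. We claim that this law belongs to $\mathcal P(\gamma,\kappa)$, with $\boldsymbol\beta_0=\boldsymbol\beta^{(e)}$ and $m=g_{l_j,l_{j+1}}$ on the $j$th cell.

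Conditions (C1) and (C2) hold on the disc because $\kappa\le1/4$. The function $m$ is continuously differentiable, with $|m'-m_0'|\le h/4$ and, almost everywhere, $|m''-2|\le6\delta/h^2=1$. Hence (C3) holds, and $m$ is $6$-Lipschitz on $[-1,1]$.

Put $\varepsilon=Y-m(Z^{(e)})$. An accepted pair has $l\le l_j$ and $l'\le l_{j+1}$. If $e'=e$, this gives $\varepsilon\ge0$. If $e'\ne e$, both inequalities are strict, so

$$Y\ge m(Z^{(e')})+\delta/T\ge m(Z^{(e)})-6\omega+\delta/T=m(Z^{(e)}).$$

If no pair is accepted, then $V\le\varepsilon\le V+3\delta$. Thus $\varepsilon\ge0$ in all cases.

The pair $(l_j,l_{j+1})$ for the cell containing $Z^{(e)}$ is drawn and accepted with probability at least $\pi b^2/(T+1)^2=\delta^\gamma$, and then $\varepsilon=\delta V$. Therefore, for large $n$,

$$\Pr(\varepsilon\le t\mid\mathbf x)\ge\begin{cases}t^\gamma,&0<t\le\delta,\\ (t/6)^\gamma,&\delta<t\le6\delta,\\ (t/2)^\gamma/2,&6\delta<t\le1.\end{cases}$$

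This proves (C4) and the claim.

*Indistinguishability.* Under hypothesis $e$, draw the $\mathbf w_j$ independently from $\Pi_e$. All tops have parity $e$ with probability at least $1-n9^{-k}\to1$.

The covariates and drawn pairs are independent of the weights, and have the same law under both hypotheses. Each $Z^{(e')}$ has density at most one, so an observation queries a given knot with probability at most $2h\pi=2/n$. The probability that some knot is queried more than $k$ times is therefore at most $n2^{k+1}/(k+1)!\to0$.

Condition on covariates and pairs for which this does not happen. The probability of any pattern of acceptances is a polynomial of degree at most $k$ in each $\mathbf w_j$. By Lemma B.1 and independence across knots, its mean is the same under both hypotheses. Given the pattern, the responses do not depend on the weights.

The two mixture laws of the sample are thus $o(1)$ apart in total variation. An estimator within $(\sin\omega)/3$ of the true direction would identify $e$. Under one of the hypotheses it must therefore fail with probability at least $1/2-o(1)$. Together with (B.1), this proves the theorem. $\square$

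### Appendix C. Proof of Theorem 3

Put $\alpha=\gamma+1/2\in[1/2,2)$ and $t=16t_n$. Then $t\to0$ and $nt^\alpha=o(p)$. Constants $C$ now depend only on $\gamma$. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$ be independent of the data. For $c\in\mathbb R$ define

$$R_i^c=Y_i-cZ_i,\qquad t_c=t(1+|c|),\qquad V_i^c=R_i^c+t_cg_i .$$

Say that a vector $\boldsymbol\psi$ is *ordered like* $\mathbf r$ if $r_i<r_j$ implies $\psi_i\le\psi_j$.

The first lemma bounds the Fisher information of a normally perturbed residual. That quantity also governs the best convex loss in linear models with $p$ proportional to $n$ (Bean et al. (2013); Donoho and Montanari (2016)).

**Lemma C.1.** *Let $\eta_c(v)=E(g_1\mid V_1^c=v)$. Then $E\eta_c^2(V_1^c)\le Ct^\alpha$ for all $c$.*

**Proof.** For a density $f$, put $H_f(y)=\int\{\sqrt{f(v)}-\sqrt{f(v-y)}\}^2dv$.

For the $\chi^2_{2\alpha}$ density, $H_f(y)\le C|y|^\alpha$. To see this, it suffices to take $0<y\le1$. The range $v\le2y$ contributes $O(y^\alpha)$. The rest contributes $O(y^2+y^2\int_y^1v^{\alpha-3}dv)=O(y^\alpha)$.

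By convolution, the same bound holds for $\chi^2_{2\alpha+2}$. For $j\ge2$, the $\chi^2_{2\alpha+2j}$ density has location Fisher information $1/\{4(\alpha+j-2)\}$, so it satisfies $H_f(y)\le Cy^2/(j+1)$.

Up to a shift, $R_1^c=\{Z_1+(1-c)/2\}^2+\varepsilon_1$. Its density $f$ is therefore a mixture of $\chi^2_{2\alpha+2J}$ densities, where $J$ is Poisson with mean $(1-c)^2/8$. By convexity of the squared Hellinger distance,

$$H_f(y)\le C|y|^\alpha\Pr(J\le1)+Cy^2E\frac1{J+1}\le C\Big(\frac{|y|}{1+|c|}\Big)^\alpha+C\Big(\frac{y}{1+|c|}\Big)^2. \tag{C.1}$$

Let $g,g'$ be independent standard normal variables, and put $f_g=f(v-t_cg)$. The density of $V_1^c$ at $v$ is $\bar f=Ef_g$, and

$$\eta_c\bar f=\tfrac12E\{(g-g')(f_g-f_{g'})\}.$$

Since $E(\sqrt{f_g}+\sqrt{f_{g'}})^2\le4\bar f$, the Cauchy–Schwarz inequality gives

$$\eta_c^2\bar f\le E\{(g-g')^2(\sqrt{f_g}-\sqrt{f_{g'}})^2\}.$$

Integrate over $v$ and apply (C.1) with $y=t_c(g-g')$. $\square$

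**Lemma C.2.** *Let $\Omega$ be the supremum of $\boldsymbol\psi^{\mathrm T}\mathbf g$ over all $c$ and all $\boldsymbol\psi$ ordered like $\mathbf V^c$ with $\|\boldsymbol\psi\|\le1$. Then $E\Omega=o(\sqrt p)$.*

**Proof.** First fix $c$, and write $g_i=\eta_i+\zeta_i$ with $\eta_i=\eta_c(V_i^c)$. By Jensen's inequality, both terms are sub-Gaussian with an absolute constant. Truncate $\eta_i^2$ at $C\log n$, and apply Bernstein's inequality and Lemma C.1. With probability $1-O(n^{-4})$,

$$\|\boldsymbol\eta\|^2\le Cnt^\alpha+C(\log n)^2 .$$

By Markov's inequality, with probability $1-O(n^{-4})$ we have $E\{\exp(\zeta_i^2/C)\mid V_i^c\}\le n^5$ for all $i$. Given such a $\mathbf V^c$, the $\zeta_i$ are independent and centered, with sub-Gaussian norm at most $C\sqrt{\log n}$. Arrange them in the order of the $V_i^c$. With probability $1-O(n^{-4})$, the partial sums of $k$ terms from either end are at most $C\sqrt k\log n$ in absolute value, for all $k$.

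For $\psi_1\ge\dots\ge\psi_n\ge0$ with $\|\boldsymbol\psi\|\le1$, summation by parts now gives

$$\Big|\sum_k\psi_k\zeta_k\Big|\le C\log n\sum_k\psi_k(\sqrt k-\sqrt{k-1})\le C(\log n)^{3/2}.$$

Apply this to the positive and negative parts of a monotone vector. The supremum for fixed $c$ is then at most

$$\Gamma_n=C\sqrt{nt^\alpha}+C(\log n)^{3/2}=o(\sqrt p)$$

with probability $1-O(n^{-4})$, uniformly in $c$. The same holds for a sample of size $n-2$.

We now let $c$ vary. For each pair $i<j$, the function $c\mapsto V_i^c-V_j^c$ almost surely has at most two zeros. These zeros are independent of the other $n-2$ observations. At each zero, those observations are therefore almost surely untied, and the fixed-$c$ bound applies to them.

Given any $c$, take a nearest zero over all pairs, and suppose that it belongs to $(i,j)$. The other $n-2$ observations have the same strict order at $c$ as at that zero. If there are no zeros, the order is that at $c=0$. A union bound gives $\Omega\le\Gamma_n+2\max_i|g_i|$ with probability $1-O(n^{-2})$. Since always $\Omega\le\|\mathbf g\|$, the lemma follows. $\square$

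**Proof of Theorem 3.** Let $q=p-1$, and let $\mathbf W$ be the $n\times q$ matrix of covariate coordinates orthogonal to $\boldsymbol\beta_0$. Its entries are independent standard normal variables, independent of $\mathcal D=\{(Z_i,Y_i)\}_{i\le n}$.

Define

$$D_c(\boldsymbol\psi)=\max_{\boldsymbol\psi'}(\boldsymbol\psi'-\boldsymbol\psi)^{\mathrm T}\mathbf R^c,$$

where $\boldsymbol\psi'$ ranges over the rearrangements of $\boldsymbol\psi$. The maximum is attained by any rearrangement ordered like $\mathbf R^c$. Put

$$\mathcal K=\{\boldsymbol\psi:\ \|\boldsymbol\psi\|=1,\ D_c(\boldsymbol\psi)\le t_c\sqrt q/4\ \text{ for some }c\}.$$

This set depends only on $\mathcal D$.

Take $\boldsymbol\psi\in\mathcal K$ with a corresponding $c$, and let $\boldsymbol\psi'$ be a rearrangement ordered like $\mathbf V^c$. Then $(\boldsymbol\psi'-\boldsymbol\psi)^{\mathrm T}(\mathbf R^c+t_c\mathbf g)\ge0$, so

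$$\boldsymbol\psi^{\mathrm T}\mathbf g\le\boldsymbol\psi'^{\mathrm T}\mathbf g+D_c(\boldsymbol\psi)/t_c\le\Omega+\sqrt q/4 .$$

By Lemma C.2 and Markov's inequality, the Gaussian width $w(\mathcal K)=E(\sup_{\mathcal K}\boldsymbol\psi^{\mathrm T}\mathbf g\mid\mathcal D)$ is at most $\sqrt q/2$ with probability tending to one.

We use the inequality of Gordon (1988), combined with Gaussian concentration. For a fixed subset $\mathcal K$ of the unit sphere and $y>0$, with probability at least $1-2e^{-y^2/2}$,

$$\sqrt{q-1}-w(\mathcal K)-y\le\|\mathbf W^{\mathrm T}\boldsymbol\psi\|\le\sqrt q+w(\mathcal K)+y\quad\text{for all }\boldsymbol\psi\in\mathcal K .$$

Apply this conditionally on $\mathcal D$, with $y=\sqrt q/4$. With probability tending to one,

$$0<\|\mathbf W^{\mathrm T}\boldsymbol\psi\|\le2\sqrt q\quad\text{for all }\boldsymbol\psi\in\mathcal K. \tag{C.2}$$

Also, because $p\le n-2$, almost surely no affine function interpolates the data. The rest of the argument is deterministic on these two events.

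Let $\mathbf b$ be any convex linear fit, with coordinate $c$ along $\boldsymbol\beta_0$ and orthogonal coordinates $\mathbf v$. Its residual vector is $\mathbf r=\mathbf R^c-\mathbf W\mathbf v-u\mathbf 1$. Optimality gives subgradients $\psi_i\in\partial\rho(r_i)$ with $\mathbf W^{\mathrm T}\boldsymbol\psi=\mathbf 0$. If $\boldsymbol\psi=\mathbf 0$, then all residuals equal the unique minimizer of $\rho$, and an affine function interpolates the data. Hence $\boldsymbol\psi\ne\mathbf 0$, and we rescale it to unit length.

By convexity of $\rho$, $\boldsymbol\psi$ is ordered like $\mathbf R^c-\mathbf W\mathbf v$. Let $\boldsymbol\psi^*$ be a rearrangement ordered like $\mathbf R^c$. It lies in $\mathcal K$, because $D_c(\boldsymbol\psi^*)=0$. The rearrangement inequality gives

$$\boldsymbol\psi^{\mathrm T}\mathbf R^c=\boldsymbol\psi^{\mathrm T}(\mathbf R^c-\mathbf W\mathbf v)\ge\boldsymbol\psi^{*\mathrm T}(\mathbf R^c-\mathbf W\mathbf v).$$

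By (C.2), $D_c(\boldsymbol\psi)\le\boldsymbol\psi^{*\mathrm T}\mathbf W\mathbf v\le2\sqrt q\,\|\mathbf v\|$.

On the other hand, $\mathbf W^{\mathrm T}\boldsymbol\psi=\mathbf 0$ and (C.2) imply that $\boldsymbol\psi\notin\mathcal K$, so $D_c(\boldsymbol\psi)>t_c\sqrt q/4$. Hence $\|\mathbf v\|>t_c/8=2t_n(1+|c|)$, which gives $d(\mathbf b,\boldsymbol\beta_0)>t_n$ once $t_n\le1/2$. $\square$
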